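# Optimal $\mathcal H_2$ Scaling of Primal-Dual Frequency Controllers on a Line under a Bandwidth Constraint

Claude

*Autonomous unpublished manuscript*

*Abstract*—Augmenting the Lagrangian is known to make the $\mathcal H_2$ norm of a distributed primal-dual frequency controller independent of network size as the gain tends to infinity. We determine what finite gain can achieve on a line. We consider $n$ buses with identical costs and primal time constants, white noise in the power injections, and edge controllers of bandwidth at most $g$. With equal dual time constants, the best squared norm has order $1+n/\sqrt g$, whatever their common value. We show that unequal dual time constants reduce this to order $1+n\log^2 g/g$, with no other change to the algorithm. We prove a matching lower bound on the line for all passive linear edge controllers, which may have any order and may differ between edges. Size-independent performance on a line therefore takes bandwidth of order $n\log^2 n$ rather than $n^2$. With $O(\log g)$ dual states per edge, the same upper bound holds on every connected graph.

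## I. INTRODUCTION

A primal-dual algorithm that runs online is a feedback system, and noise in its data becomes variance in its output. Simpson-Porco, Poolla, Monshizadeh and Dörfler [1] measured this effect with the $\mathcal H_2$ norm. For a distributed frequency controller, they found that the squared norm grows linearly with the number of buses, and that an augmented Lagrangian removes this growth in the limit of infinite gain. They asked how much further the norm can be reduced within the same distributed architecture.

Their formula for the augmented controller assumes that all dual variables share one time constant, and it does not depend on that constant. The later formula in [2, Theorem 3.4] and the primal-dual bound in [3] also assume uniform time constants. This may suggest that the dual time constants have no bearing on the rejection of injection noise. We show that they can change the scaling law.

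### A. Heterogeneous Gains and Fundamental Limits

Limits on the $\mathcal H_2$ performance of spatially invariant networks were established in [4], [5]. For its own coherence measures, [4] asks whether spatially varying gains can improve the asymptotics. In vehicle strings, asymmetric gains improve the scaling of the stability margin [6], whereas the symmetric heterogeneity studied in [7] does not. The closest work in spirit is [8], which uses heterogeneous controllers to limit disturbance propagation in platoons. Bode-type constraints for strings of identical agents appear in [9]. These works concern other systems or other performance measures.

Several of our ingredients are classical. Lossless coupling can move energy from weakly to strongly damped directions [10]. A broad spread of relaxation times produces a nearly constant loss angle [11]. Our lower bound uses integral relations in the tradition of Bode [12], the image transfer constant of filter theory, and an additive distance of the kind studied in [13]. Our upper bound uses transfer matrices, as is customary for one-dimensional random media.

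### B. Contributions

Section II defines the normalized squared norm $J$ and the bandwidth $g$. In Section III we prove that $J\ge c(1+n\log^2g/g)$ on a line, for arbitrary passive linear edge controllers (Theorem 3.1). In Section IV we attain this order on the line with the controller of [1], by drawing its dual time constants from a heavy-tailed law (Theorem 4.1). We also attain it on every connected graph using additional dual states (Theorem 4.3). The results concern orders of growth, and the constants in our proofs are far from optimal.

*Notation:* We write $j=\sqrt{-1}$, $\|\cdot\|$ for the spectral norm, and $\|\cdot\|_F$ for the Frobenius norm. The positive part of $x$ is $x_+$. The letters $c,C$ denote positive absolute constants that may change between lines. The *line* has nodes $1,\dots,n$, and its edge $e$ joins nodes $e$ and $e+1$. Throughout, $n\ge2$ and $g\ge2$.

## II. REVIEW OF THE CONTROLLER AND ITS $\mathcal H_2$ NORM

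### A. The Augmented Primal-Dual Controller

Let $E$ be the incidence matrix of a connected communication graph. The controller of [1] minimizes the reserve cost $\frac{k_0}{2}\sum_i p_i^2$ subject to $\sum_i(P_i^*+p_i)=0$. With a disturbance $b\eta$ added to the injections, it reads

$$\tau\dot\mu=-\mu/k_0+P^*+b\eta-E\nu-\rho EE^\top\mu,\qquad \tau_e\dot\nu_e=(E^\top\mu)_e,\qquad p=-\mu/k_0. \tag{1}$$

Let $G$ map $\eta$ to $\sqrt{k_0/2}\,(p-p^*)$, where $p^*$ is the optimizer. Measuring time in units of $k_0\tau$ gives $\|G\|_{\mathcal H_2}^2=\frac{b^2}{4\tau}J$, where

$$J=\frac1\pi\int_{-\infty}^\infty\|Z(j\omega)\|_F^2\,d\omega,\qquad Z(s)=\big((s+1)I+E\,\mathrm{diag}(Y_e(s))E^\top\big)^{-1}, \tag{2}$$

and $Y_e(s)=k_0\rho+k_0^2\tau/(\tau_es)$. We normalize $k_0=\tau=1$ from now on.

If all $\tau_e$ are equal and $\rho\ge1$, then on the line [1, Theorem 4.2] gives

$$J=\sum_{i=0}^{n-1}\frac{1}{1+4\rho\sin^2(\pi i/2n)}=\Theta\Big(1+\frac n{\sqrt\rho}\Big). \tag{3}$$

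### B. Passive Edge Controllers

We call $Y_e$ *passive* if it is real rational and $\operatorname{Re}Y_e(s)\ge0$ for $\operatorname{Re}s>0$. This class includes weighted augmentation, dual regularization and derivative action.

We say that $Y_e$ has *bandwidth at most $g$* if $Y_e(g)\le2g$, so that the loop gain $Y_e(s)/s$ is at most two at $s=g$. For (1), this holds when $\rho\le g$ and $1/\tau_e\le g^2$. Conversely, it implies these two bounds up to a factor of two.

**Lemma 2.1 (Basic Estimates):** For passive edge controllers, $Z$ is stable and strictly proper, $\|Z(s)\|\le1$ for $\operatorname{Re}s\ge0$, and $1\le J\le2n$. For every $\sigma>0$,

$$J\ge4\sigma\|Z(\sigma)\|_F^2,\qquad \frac1\pi\int_{-\sigma}^{\sigma}\|Z(j\omega)\|_F^2\,d\omega\le2\sigma\operatorname{Tr}Z(\sigma). \tag{4}$$

*Proof:* Since $\operatorname{Re}(y^*Z^{-1}y)\ge(1+\operatorname{Re}s)|y|^2$, we have $\|Z\|\le1/(1+\operatorname{Re}s)$ and $\|Z\|_F^2\le\operatorname{Re}\operatorname{Tr}Z$. The identity $Z\mathbf 1=\mathbf 1/(s+1)$ gives $J\ge1$. The first inequality in (4) is Cauchy–Schwarz for the Laplace transform. The second follows from Poisson's formula

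$$\sigma\operatorname{Tr}Z(\sigma)=\frac1\pi\int\frac{\sigma^2}{\sigma^2+\omega^2}\operatorname{Re}\operatorname{Tr}Z(j\omega)\,d\omega.$$

Letting $\sigma\to\infty$ in it gives $J\le2n$. $\square$

We will also use Harnack's inequality: a positive harmonic function $h$ on the right half-plane satisfies $\sigma|h'(\sigma)|\le h(\sigma)$ along the positive real axis.

## III. A PERFORMANCE LIMIT FOR PASSIVE EDGE CONTROLLERS

**Theorem 3.1 (Performance Limit on the Line):** On the line, any passive edge controllers of bandwidth at most $g$ satisfy

$$J\ge c\Big(1+\frac{n\log^2g}{g}\Big).$$

The proof transfers the problem to the positive real axis. We begin with a reduction. Replacing every $Y_e$ by $Y_e+1$ changes $Z$ into $\tilde Z=(I-\tilde ZEE^\top)Z$. Since $\|\tilde Z\|\le1$ and $\|EE^\top\|\le4$, this multiplies $J$ by at most 25. For the rest of this section we may therefore assume

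$$\operatorname{Re}Y_e(s)\ge1\quad(\operatorname{Re}s>0),\qquad Y_e(g)\le3g.$$

Let $\Delta_{[i,m]}$ denote the principal minors of the tridiagonal matrix $Z^{-1}$, with empty minors equal to one. They do not vanish for $\operatorname{Re}s>0$ and are positive for real $s>0$. For $i\le m$,

$$Z_{im}=Z_{mi}=Y_i\cdots Y_{m-1}\,\Delta_{[1,i-1]}\Delta_{[m+1,n]}/\Delta_{[1,n]}. \tag{5}$$

Thus $Z_{im}$ has no zeros in the open right half-plane and is positive on the positive real axis. On that axis, define for $i\le m$

$$d_{im}=\tfrac12\log\frac{Z_{ii}Z_{mm}}{Z_{im}^2},\qquad \theta_{im}=\operatorname{arcosh}(\exp d_{im}).$$

By (5), $d_{ik}=d_{im}+d_{mk}$ for $i\le m\le k$. Finally, put $\mathcal Dh(\sigma)=h(\sigma)-\sigma h'(\sigma)$.

**Lemma 3.2 (Real-Axis Bound):** Let $f$ be real rational, positive on the positive real axis, and free of zeros and poles in $\operatorname{Re}s>0$. Then

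$$\frac1\pi\int|f(j\omega)|^2d\omega\ge\int_0^\infty\exp\big(2\mathcal D\log f(\sigma)-2\big)\,d\sigma.$$

*Proof:* Applying $\mathcal D$ to Poisson's formula for $\log|f|$ gives

$$\mathcal D\log f(\sigma)=\int P_\sigma(\omega)\log|f(j\omega)|\,d\omega,\qquad P_\sigma(\omega)=\frac{2\sigma^3}{\pi(\sigma^2+\omega^2)^2},$$

where $P_\sigma$ is a probability density. Apply this identity to $sf(s)$. Since $\mathcal D\log\sigma=\log\sigma-1$, Jensen's inequality yields

$$\int P_\sigma(\omega)\frac{\omega^2}{\sigma^2}|f(j\omega)|^2d\omega\ge\exp(2\mathcal D\log f(\sigma)-2).$$

Now integrate over $\sigma$, using $\int_0^\infty P_\sigma(\omega)\omega^2\sigma^{-2}d\sigma=1/\pi$ for $\omega\neq0$. $\square$

**Lemma 3.3 (Attenuation):** For $i<m$ we have $\sigma|\theta_{im}'|\le\theta_{im}$ and $-\log2\le\mathcal Dd_{im}\le\mathcal D\theta_{im}$.

*Proof:* For $\operatorname{Re}s>0$, the Hermitian part of $Z$ is positive definite. Hence both $Z_{ii}$ and the Schur complement $Z_{ii}-Z_{im}^2/Z_{mm}$ have positive real part. Their ratio $F=1-Z_{im}^2/(Z_{ii}Z_{mm})$ therefore avoids $(-\infty,0]$, and $F\ne1$ by (5). It follows that

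$$\tfrac12\log\big|(1+\sqrt F)/(1-\sqrt F)\big|$$

is positive and harmonic. It equals $\theta_{im}$ on the real axis, so Harnack's inequality proves the first claim. In particular, $\mathcal D\theta_{im}\ge0$.

Dropping subscripts,

$$\mathcal Dd=(\log\cosh\theta-\theta\tanh\theta)+\tanh\theta\cdot\mathcal D\theta.$$

The bracket decreases from $0$ to $-\log2$ as $\theta$ increases, which proves the second claim. $\square$

*Proof of Theorem 3.1:* Write $d=d_{1n}$, $\theta=\theta_{1n}$, $\phi=\theta+3$ and $T=\operatorname{Tr}Z(\sigma)$.

*Step 1: grouping the nodes.* Fix $\sigma>0$ and let $\beta_i=\mathcal Dd_{1i}$. Harnack's inequality gives $\mathcal D\log Z_{ii}\ge\log Z_{ii}-1$. By additivity, for $i\le m$,

$$\exp(2\mathcal D\log Z_{im})\ge Z_{ii}Z_{mm}\exp\big(-2-2(\beta_m-\beta_i)\big).$$

By Lemma 3.3, all $\beta_i$ lie in $[-\log2,\ \mathcal D\theta+\log2]$. We can thus partition the nodes into at most $\mathcal D\theta+3=\mathcal D\phi$ classes, on each of which $\beta$ varies by at most one. Summing over ordered pairs within each class and applying Cauchy–Schwarz gives

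$$\sum_{i,m}\exp(2\mathcal D\log Z_{im})\ge c\sum_{\text{classes }B}\Big(\sum_{i\in B}Z_{ii}\Big)^2\ge \frac{cT^2}{\mathcal D\phi}.$$

By Lemma 3.2,

$$J\ge c\int_1^g\frac{T^2}{\phi-\sigma\phi'}\,d\sigma. \tag{6}$$

*Step 2: eliminating $T$.* By (5),

$$d=\tfrac12\log(Z_{11}Z_{nn})+\log\det Z^{-1}-\sum_e\log Y_e. \tag{7}$$

Let $E_e$ be column $e$ of $E$ and put $\chi_e=Y_eE_e^\top ZE_e$. Then $\chi_e\le1$, because $Z^{-1}\succeq Y_eE_eE_e^\top$. Also $\sum_e(1-\chi_e)=(\sigma+1)T-1$. Differentiating (7) and applying Harnack's inequality to $Z_{11}$, $Z_{nn}$ and each $Y_e$, we obtain for $\sigma\ge1$

$$d'\le\frac1\sigma+T-\sum_e\frac{Y_e'}{Y_e}(1-\chi_e)\le T+\frac{\sigma+1}{\sigma}T\le3T.$$

If $\theta\ge1$, then $\theta'=d'/\tanh\theta\le4T$. If $\theta<1$, then $\theta'\le1/\sigma\le2T$, since $T\ge1/(\sigma+1)$. Hence $T\ge\phi'_+/4$.

The function $\psi=\sigma/\phi$ has derivative $(\phi-\sigma\phi')/\phi^2>0$. By (6) and Cauchy–Schwarz,

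$$J\ge c\int_1^g\frac{(\phi'_+/\phi)^2}{\psi'}\,d\sigma\ge \frac{c}{\psi(g)}\Big(\int_1^g\frac{\phi'_+}{\phi}\,d\sigma\Big)^2\ge c\,\frac{\phi(g)}g\Big(\log\frac{\phi(g)}{\phi(1)}\Big)_+^2. \tag{8}$$

*Step 3: the value at $g$.* In column $i$ of $Z^{-1}Z=I$, sum the rows with index greater than $i$. This gives

$$Y_i(Z_{ii}-Z_{i+1,i})=(\sigma+1)\sum_{m>i}Z_{mi}.$$

At $\sigma=g$, it follows that $Z_{ii}/Z_{i+1,i}\ge4/3$. Symmetrically, $Z_{i+1,i+1}/Z_{i,i+1}\ge4/3$. Thus $d_{i,i+1}(g)\ge1/4$. Since $\theta\ge d$, we obtain $\phi(g)\ge n/4$.

*Step 4: the value at $1$.* Let $\lambda_1\le\dots\le\lambda_{n-1}$ be the nonzero eigenvalues of $E\,\mathrm{diag}(Y_e(1))E^\top$. Since $Y_e(1)\ge1$, we have $\lambda_i\ge4i^2/n^2$. The matrix-tree theorem gives $\prod_i\lambda_i=n\prod_eY_e(1)$. Using (7) and $Z_{ii}(1)\le1/2$,

$$d(1)\le\log n+\sum_i\log(1+2/\lambda_i).$$

Put $x_i=2/(2+\lambda_i)$, so that $\sum_ix_i^2\le J$ by (4). The inequality $\log(1+y)\le\frac y{1+y}(1+\log(1+y))$ gives

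$$\sum_i\log(1+2/\lambda_i)\le\sum_ix_i\Big(\frac32+2\log\frac ni\Big)\le5\sqrt{nJ}.$$

The last step uses Cauchy–Schwarz and $\int_0^1(\frac32-2\log t)^2dt<25$. As $\theta\le d+\log2$ and $J\ge1$, we conclude that $\phi(1)\le10\sqrt{nJ}$.

*Step 5: conclusion.* Inequality (8) now reads

$$J\ge c\,\frac ng\Big(\log\frac{\sqrt{n/J}}{40}\Big)_+^2.$$

Suppose $g\ge40^8$. Either $J\ge n/\sqrt g$, or the logarithm is at least $\frac18\log g$. In both cases $J\ge cn\log^2g/g$. For smaller $g$, the same bound follows from (4), which gives $J\ge4gn/(1+13g)^2$. Combining this with $J\ge1$ completes the proof. $\square$

Informally, causality forces the wave speed on the line to fall by a fraction of order $\delta$ per octave if waves lose a fraction $\delta$ of their energy per period. Keeping the speed near $g$ over $\log g$ octaves therefore limits $\delta$ to order $1/\log g$. Each octave then contributes about $n/(\delta g)$ to $J$.

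## IV. CONTROLLERS THAT ATTAIN THE LIMIT

### A. Heterogeneous Dual Time Constants

Let $A$ be a sufficiently large absolute constant, and suppose $\Lambda=\log g\ge A$. In (1), set

$$\rho=g,\qquad \tau_e=At_e/g^2, \tag{9}$$

where $t_e\in[1,g]$ is chosen as follows.

- An edge is *marked* if its index is a power of two not exceeding $g$. For a marked edge, $t_e=e$.
- The other $t_e$ are independent. Each has density $1/(\Lambda t^2)$ on $[1,g]$ and its remaining mass at $t=1$.

Every realization has bandwidth at most $g$.

**Theorem 4.1 (Heterogeneous Primal-Dual Performance):** On the line, for all $n,g\ge2$, the controller (1) with $\rho=g$ admits dual time constants of bandwidth at most $g$ for which

$$J\le C\Big(1+\frac{n\log^2g}g\Big).$$

If $\log g\ge A$, the rule (9) achieves this bound with probability at least $1/4$.

By Theorems 3.1 and 4.1, the least bandwidth that keeps $J$ below a fixed, sufficiently large constant has order $n\log^2n$. By (3), equal dual time constants require order $n^2$.

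Until the end of the proof, $c$ and $C$ do not depend on $A$, while $\lesssim$ hides factors that may depend on $A$. The main work concerns a fixed frequency in the band

$$\omega_0:=\max(\Lambda^2,g/n)\le\omega\le g/A^2. \tag{10}$$

Put $x=A\omega/g\in[1/g,1/A]$ and $z_e=1/Y_e(j\omega)$, so that $gz_e=jxt_e/(1+jxt_e)$. Let $z_0$ be the mean of $z_e$ on an unmarked edge. Then

$$\frac x4\le g\operatorname{Im}z_0\le2x,\qquad \frac x{4\Lambda}\le g\operatorname{Re}z_0\le x^2+\frac{2x}\Lambda.$$

The first pair follows from $\mathbb P(t_e=1)\ge1/2$ and $\mathbb Et_e\le2$. For the second, the atom contributes at most $x^2$, and the density contributes $\Lambda^{-1}\int_1^gx^2(1+x^2t^2)^{-1}dt$. Restricting this integral to $[1,1/x]$ gives the lower bound, and extending it to $[0,\infty)$ gives the upper bound.

Define

$$r=\sqrt{\operatorname{Im}z_0/\omega},\quad \kappa=r\omega,\quad\gamma=\operatorname{Re}z_0/r,\quad\zeta_e=z_e/r,\quad\varepsilon=1/(gr),\quad\ell=\lceil1/\gamma\rceil.$$

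On unmarked edges, $\mathbb E\zeta_e=\gamma+j\kappa$. The preceding estimates give

$$\begin{gathered}\frac1{\sqrt{2A}}\le\varepsilon\le\frac2{\sqrt A},\qquad \frac{\varepsilon x}4\le\kappa\le2\varepsilon x,\qquad r\le\gamma\le\kappa\le\frac1A,\\ \frac A{12}\le\kappa\ell\le16\Lambda,\qquad|\zeta_e|\le\min(\varepsilon,4\kappa t_e),\qquad|\zeta_e|^2=\varepsilon\operatorname{Re}\zeta_e.\end{gathered} \tag{11}$$

Let $X=(u,v)$ consist of a node value and the scaled flow on the next edge. Away from sources, the rows of $Z(j\omega)^{-1}$ propagate $X$ by the map $X^+=M(\zeta_e)X$ given by

$$u^+=u+\zeta_ev,\qquad v^+=v+(r+j\kappa)u^+. \tag{12}$$

The form $W(X)=\operatorname{Re}(u\bar v)$ satisfies $|W(X)|\le|X|^2/2$ and

$$W(X^+)=W(X)+\operatorname{Re}\zeta_e\,|v|^2+r|u^+|^2. \tag{13}$$

**Lemma 4.2 (Absorption in a Block):** Take at most $\ell$ consecutive edges, of which $q$ are marked. Let $T_k$ be the map (12) composed over the first $k$ of them. For $A$ sufficiently large:

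(i) $\mathbb E\|T_k\|^8\le C\exp(C\varepsilon q)$.

(ii) If there are $\ell$ edges and $q\le1$, then with probability at least $1-C\varepsilon$,
$$W(T_\ell X)\ge W(X)+c_1|X|^2\quad\text{for all }X\in\mathbb C^2,$$
where $c_1>0$ does not depend on $A$.

*Proof:* Replacing $r$ by $0$ and $\zeta_e$ by $j\kappa$ in (12) gives a map that preserves $|u|^2+|v|^2+\kappa\operatorname{Im}(u\bar v)$. This form is comparable to $|X|^2$. The mean map $H=M(\gamma+j\kappa)$ differs from that map by at most $C\gamma$, and $\det H=1$. Since $\gamma\ell\le2$, it follows that $\|H^{\pm k}\|\le C$ for $0\le k\le\ell$.

Put $N_k=H^{-k}T_k$. Then $N_{k+1}=(I+B_k)N_k$, where the $B_k$ are independent and $\|B_k\|\le C\varepsilon$. On unmarked edges, $\mathbb EB_k=0$ because $M$ is affine in $\zeta$, and $\mathbb E\|B_k\|^2\le C\varepsilon\gamma$ by (11).

Expand $\|(I+B_k)N_k\|_F^8$ in $B_k$. On an unmarked edge the linear term has mean zero, so $\mathbb E\|N_k\|_F^8$ grows by a factor of at most $1+C\varepsilon\gamma$. On a marked edge the factor is at most $1+C\varepsilon$. This proves (i).

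For (ii), write $N_\ell-I=\sum_kB_kN_k$. The unmarked terms are orthogonal martingale differences, and a marked term has second moment at most $C\varepsilon^2$. Hence

$$\mathbb E\|T_\ell-H^\ell\|^2\le C\varepsilon. \tag{14}$$

Now let $(u_k,v_k)=H^kX$ with $|X|=1$. The bound on $H^{-k}$ gives $|v_k|^2+|u_{k+1}|^2\ge c$. Each step changes $\operatorname{Im}(u_k\bar v_k)$ by $\kappa(|v_k|^2-|u_{k+1}|^2)$, and the total change is bounded by $C$. Therefore

$$\sum_{k<\ell}|v_k|^2\ge c\ell-C/\kappa\ge c\ell/2,$$

since $\kappa\ell\ge A/12$. By (13), $W(H^\ell X)-W(X)\ge2c_1$ for an absolute $c_1>0$. The same inequality holds with $T_\ell$ and $c_1$ whenever $\|T_\ell-H^\ell\|$ is below a small absolute constant. Markov's inequality and (14) finish the proof. $\square$

*Proof of Theorem 4.1:* If $\log g<A$, take $\tau_e=1/g^2$ and use $J\le2n$. Otherwise use (9), and let $\mathcal A$ be the event that $\sum_{e\le m}t_e\le6m$ for all $m$.

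The maximal ergodic inequality states that the running averages of nonnegative i.i.d. variables $t$ ever exceed $a$ with probability at most $\mathbb Et/a$. We apply it with $a=4$. The marked edges contribute at most $2m$, so $\mathbb P(\mathcal A)\ge1/2$. By Markov's inequality, it suffices to prove

$$\mathbb E[J\,1_{\mathcal A}]\lesssim1+n\Lambda^2/g.$$

*Step 1: low frequencies.* For $0<\sigma\le g$, divide the line into intervals of $h=\lceil g/\sigma\rceil$ nodes, the last possibly shorter. Deleting the edges between intervals increases $Z(\sigma)$ in the semidefinite order.

On one interval, the trace of the Laplacian pseudoinverse equals the sum of the pairwise effective resistances divided by the number of nodes. It is thus at most $h\sum_e1/Y_e(\sigma)$, summed over that interval. Since $1/Y_e(\sigma)\le\sigma\tau_e$, on $\mathcal A$ we have

$$\operatorname{Tr}Z(\sigma)\le\frac{n/h+1}\sigma+\frac{6Anh\sigma}{g^2}\lesssim\frac1\sigma+\frac ng.$$

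By (4), the frequencies $|\omega|\le\omega_0$ contribute $\lesssim1+n\Lambda^2/g$ to $J$.

*Step 2: high frequencies.* For a unit vector $y$ and $\omega>0$, the number $w=y^*Z(j\omega)^{-1}y$ satisfies

$$\operatorname{Re}w\ge g|E^\top y|^2,\qquad\operatorname{Im}w\ge\omega-(g^2/\omega)|E^\top y|^2.$$

Thus $(1+g/\omega)|w|\ge\omega$, and $\|Z(j\omega)\|\le(1+g/\omega)/\omega$. The frequencies $|\omega|\ge g/A^2$ therefore contribute $\lesssim n/g$.

*Step 3: reduction to one solution.* Fix $\omega$ in (10). Generate $X_i=(u_i,v_i)$ by (12) from $X_1=(1,r+j\kappa)$. The numbers $W_i=W(X_i)$ are positive and nondecreasing. Put

$$S_i=\sum_{m\le i}|u_m|^2,\qquad V_i=\frac{|X_i|^2+S_i/\ell}{W_i}.$$

Let $y$ be column $i$ of $Z(j\omega)$. The first $i-1$ equations for $y$ force $y_m=\alpha u_m$ for $m\le i$, with a scalar $\alpha$. In $\operatorname{Re}(y^*Z^{-1}y)$, keep only the terms from nodes $m\le i$ and edges $e<i$. By (13), this gives

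$$|\alpha||u_i|\ge\operatorname{Re}(y^*Z^{-1}y)\ge|\alpha|^2W_i/r.$$

Consequently,

$$|Z_{mi}|\le\frac{r|u_m||u_i|}{W_i}\quad(m\le i),\qquad\sum_{m\le i}|Z_{mi}|^2\le r^2\ell V_i^2. \tag{15}$$

*Step 4: the left end.* Let $e_0$ be the power of two with $1/32<\kappa e_0\le1/16$. By (10) and (11), $e_0\le g/(8\sqrt A\,\omega)<\min(g,n)$, so $e_0$ is a marked edge. Put $i_0=e_0+1$, and let $\mathcal A_0\supseteq\mathcal A$ be the event $\sum_{e\le e_0}t_e\le6e_0$.

On $\mathcal A_0$, we have $\sum_{e\le e_0}|\zeta_e|\le3/2$. Since $v_i=(r+j\kappa)\sum_{m\le i}u_m$, induction gives

$$|v_i|\le3/16\quad(i\le e_0),\qquad|u_i-1|\le1/2\quad(i\le i_0).$$

In particular, $|v_{e_0}|\ge\kappa e_0/2\ge1/64$. Moreover $xe_0\ge1/(64\varepsilon)\ge1$, so $\operatorname{Re}\zeta_{e_0}\ge\varepsilon/2$. By (13), $W_{i_0}\ge c\varepsilon$, and hence $V_{i_0}\lesssim1$.

For a source at $i<i_0$, the second coordinate in (12) jumps by $-r$ at node $i$. On $\mathcal A_0$, all propagation maps between nodes up to $i_0$ have norm at most $C$. Thus $|y_{i_0}-\alpha u_{i_0}|\le Cr$. By symmetry and (15), $|y_{i_0}|=|Z_{i\,i_0}|\lesssim r$, so $|\alpha|\lesssim r$. It follows that

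$$\sum_{m\le i<i_0}|Z_{mi}|^2\lesssim r^2e_0^2\le r^2n\ell. \tag{16}$$

*Step 5: contraction along the line.* Split the edges from $i_0$ onward into blocks of length $\ell$, the last possibly shorter. If a block starts at node $i$, then throughout the block

$$V_{i+k}\le\Gamma_kV_i,\qquad\Gamma_k=1+\|T_k\|^2+\frac1\ell\sum_{m=1}^k\|T_m\|^2.$$

Lemma 4.2(i) gives $\mathbb E\Gamma_k^4\le C\exp(C\varepsilon q)$. The variables in the block are independent of $V_i1_{\mathcal A_0}$. Write $\|V\|_*=(\mathbb E[V^21_{\mathcal A_0}])^{1/2}$.

The first block has $q\le\log_2(1+\ell/e_0)\le\log_2(1+512\Lambda)$. For large $A$, it follows that $\|V_i\|_*\lesssim\Lambda^{1/4}$ throughout this block.

Every later block has $q\le1$. On the event in Lemma 4.2(ii), both $W_{i+\ell}\ge c_1|X_i|^2$ and $W_{i+\ell}\ge(1+2c_1)W_i$ hold. Hence

$$V_{i+\ell}\le\Gamma_\ell/c_1+\xi V_i,$$

where $\xi=(1+2c_1)^{-1}$ on that event and $\xi=\Gamma_\ell$ otherwise. By Cauchy–Schwarz, for large $A$,

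$$\mathbb E\xi^2\le(1+2c_1)^{-2}+C\sqrt\varepsilon\le(1+c_1)^{-2}.$$

Therefore $\|V_{i+\ell}\|_*\le C+\|V_i\|_*/(1+c_1)$. Iterating, and using $V_{i+k}\le\Gamma_kV_i$ inside blocks, we obtain

$$\|V_i\|_*^2\lesssim1+\Lambda^{1/2}(1+c_1)^{-2(i-i_0)/\ell}\qquad(i\ge i_0).$$

*Step 6: integration.* By (11), $r\lesssim1/g$ and $\ell\lesssim\Lambda g/\omega$. Summing (15) over $i\ge i_0$ and adding (16),

$$\mathbb E\big[\|Z(j\omega)\|_F^21_{\mathcal A}\big]\lesssim\frac\Lambda{g\omega}\Big(n+\Lambda^{1/2}\min\Big(n,\frac{\Lambda g}\omega\Big)\Big).$$

Over the band (10), the first term integrates to at most $n\Lambda^2/g$. Since $\omega\ge g/n$, the second integrates to at most $n\Lambda^{3/2}(1+\log\Lambda)/g\le Cn\Lambda^2/g$. Negative frequencies contribute equally, and the proof is complete. $\square$

### B. Arbitrary Communication Graphs

The spread of time constants can also be placed inside each edge. Let $N=\lceil\log_2g\rceil$, and give every edge one ordinary dual variable and $N$ leaky ones:

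$$Y_e(s)=Y(s)=g+\frac{g^2}{2s}+\frac{g^2}{2N}\sum_{m=1}^N\frac1{s+2^m}. \tag{17}$$

This controller is passive, has bandwidth at most $g$, and uses no knowledge of the graph. Its pole at zero gives $Z(0)=\mathbf 1\mathbf 1^\top/n$, so the steady state is still optimal.

**Theorem 4.3 (Performance on Any Graph):** On every connected graph with $n$ nodes, the controller (17) satisfies $J\le C(1+n\log^2g/g)$.

*Proof:* Let $\lambda_1\le\dots\le\lambda_{n-1}$ be the nonzero eigenvalues of $EE^\top$. Then $J=1+\sum_iF(\lambda_i)$, where

$$F(\lambda)=\frac1\pi\int|f(j\omega)|^2d\omega,\qquad f=\frac1{s+1+\lambda Y}.$$

Poisson's formula gives

$$\frac1\pi\int(1+\lambda\operatorname{Re}Y)|f|^2d\omega=\lim_{\sigma\to\infty}\sigma f(\sigma)=1. \tag{18}$$

Thus $F\le1$ always, and $F\le1/g$ for $\lambda\ge1$.

We next note that

$$\operatorname{Re}Y(j\omega)\ge\frac{g^2}{8N(1+|\omega|)}.$$

For $|\omega|\le g$, use the least $m\ge1$ in (17) with $2^m\ge|\omega|$. For $|\omega|>g$, use the constant term.

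Let $\lambda\le1$ and $\Omega=4g\sqrt\lambda$. If $\Omega\ge1$, then (18) bounds the contribution of $|\omega|\le\Omega$ by $64N/(g\sqrt\lambda)$. For $|\omega|\ge\Omega$, we have $\lambda|Y|\le\lambda(g+g^2/|\omega|)\le|\omega|/2$, so $|f|\le2/|\omega|$. Hence $F(\lambda)\le CN/(g\sqrt\lambda)$. If $\Omega<1$, this bound already follows from $F\le1$.

To bound the eigenvalues, walk around a spanning tree, crossing each edge twice. This lifts node functions injectively to a cycle of length $2n-2$. The lift at most doubles the Laplacian quadratic form and does not decrease the norm. By Courant–Fischer,

$$\lambda_i\ge2\sin^2\frac{\pi\lceil i/2\rceil}{2n-2}\ge\frac{i^2}{2n^2}.$$

Therefore $F(\lambda_i)\le\min(1,CNn/(gi))$. Summing separately over $i\le n/g$ and $i>n/g$ gives $J\le1+n/g+CN(1+\log g)\,n/g$. $\square$

Up to constants, the line is thus the worst connected graph for passive edge control at a given bandwidth.

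All three theorems extend to unequal costs $k_i\in[k_0/\chi,k_0]$, with constants depending on $\chi$. Put $Q=\mathrm{diag}(k_0/k_i)$ and $Z_Q=(Z^{-1}+Q-I)^{-1}$. The normalized transfer matrix becomes $Q^{1/2}Z_Q$. Since $Z-Z_Q=Z_Q(Q-I)Z$ and both resolvents have norm at most one, their Frobenius norms agree within a factor $\chi$.

## V. CONCLUSIONS

On a line, the optimal normalized squared $\mathcal H_2$ norm under passive edge control of bandwidth $g$ has order $1+n\log^2g/g$. The augmented primal-dual controller attains this order with suitably spread dual time constants, and no additional passive edge dynamics can improve it.

We have not shown that one dual state per edge suffices on every tree. The lower bound does not cover non-passive or directed couplings. Finally, noise enters only through the injections, as in the frequency control model of [1]. Noise in the constraints can make augmentation harmful [2], and the optimal scaling with noisy links remains to be determined.
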